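\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\ }

\title{Breaking Ties in Distribution-Free Multi-Armed Bandits\\ with Combinatorial Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several strategies of a stochastic bandit problem are exactly tied for the optimum, does a learning policy ever pick one of them? The classical upper confidence policy keeps dividing its plays among tied arms. We show that the DFL policy of Li, Tang and Zhou, whose confidence bounds run on the slow clock $t^{2/3}$, does the opposite. Under arbitrary constraints, with independent non-constant arms, it almost surely \emph{locks in}: one optimal strategy is played in all but $t^{2/3}(\ln t)^{O(1)}$ of the first $t$ rounds. Its worst-case regret is $\Theta(n^{2/3})$, which improves their bound of order $n^{5/6}$ and disproves their conjecture of order $\sqrt n$.

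We then determine what lock-in costs. Under any nontrivial matroid constraint, and for regularly growing $r$ and $d$, an optimistic policy can have worst-case regret $O(r(n))$ and almost surely spend $o(d(t))$ rounds away from a single strategy if and only if
\[
\sum_n \frac{1}{r(n)\sqrt{d(n)}}<\infty .
\]
DFL with a suitable clock attains every feasible pair. In particular, optimistic lock-in is possible with regret $\sqrt n(\ln n)^{1+\epsilon}$ and impossible with regret $\sqrt n\ln n$. The impossibility holds for every family of two or more strategies of equal size. A variant of DFL also locks in when the offline problem can only be solved approximately.
\end{abstract}

\section{Introduction}

In a multi-armed bandit problem with combinatorial strategies, a decision maker repeatedly selects a feasible set of arms, observes their random values, and collects the sum. The feasible sets may be lists of advertisements, routes through a network, or conflict-free assignments of radio channels. A regret bound is called \emph{distribution-free} if it stays meaningful when the gap between the best and the second best strategy tends to zero.

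At gap zero, regret stops describing what the policy does. It cannot distinguish a policy that adopts one optimal strategy from a policy that moves between optimal strategies forever. The difference matters to a system that must be configured around its decision. Exact ties are also common in combinatorial problems, because any symmetry of the system maps optimal strategies to optimal strategies.

Our question is prompted by the Distribution-Free Learning (DFL) policy of \citet{li}. With $K$ arms, DFL gives an arm that has been observed $m$ times the exploration bonus
\[
\sqrt{\frac1m\max\Bigl\{\ln\frac{t^{2/3}}{Km},\,0\Bigr\}}
\]
in round $t$. This is the bonus of the anytime MOSS policy with $t$ replaced by $t^{2/3}$. The bonus is therefore exactly zero for any arm that holds more than a vanishing share of the rounds, and nothing pushes tied strategies towards equal shares. We call $t^{2/3}$ the \emph{clock} of the policy. Does a slow clock make the policy choose among tied strategies? If so, how slow must it be, and could another optimistic policy choose at a lower cost in regret?

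We obtain the following answers.
\begin{itemize}
\item With clock $c(t)$, the worst-case regret has order $n/\sqrt{c(n)}$. For DFL this is $n^{2/3}$. \citet{li} proved a bound of order $n^{5/6}$ and conjectured that a finer analysis would give $\sqrt n$.
\item Under arbitrary constraints, DFL almost surely locks in on one optimal strategy (Theorem~\ref{thm:general}). So does a variant that uses an approximation algorithm, on an approximately optimal strategy (Theorem~\ref{thm:beta}).
\item Under matroid constraints, including the classical $K$-armed problem, a convergence test decides exactly which clocks give lock-in, and at which rates. No optimistic policy achieves a better trade-off (Theorem~\ref{thm:main}). The critical clock is $t/(\ln t)^2$, and the critical regret is $\sqrt n\ln n$.
\end{itemize}

The test has a simple explanation with two tied arms. The less played arm is pushed by its bonus to about $c(t)$ observations. After that it is played only while its empirical mean is ahead. A random walk that is positive after $c$ steps stays positive until step $d$ with probability of order $\sqrt{c/d}$, and there is about one such opportunity each time $t$ doubles.

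With combinatorial strategies this picture is incomplete. An arm that looks bad can be carried along by its partners, and the estimate of a strategy moves even while that strategy is not played. We handle matroids by an exchange argument and general constraints by a barrier argument over many scales. For the impossibility result we find a single random walk that controls all competing strategies at once.

Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:policy} contains the main results, and Section~\ref{sec:beta} extends them to approximation algorithms. We return to the examples in Section~\ref{sec:revisit} and conclude in Section~\ref{sec:conclusion}. The lemmas are proved in the Appendix.

\section{Related Work}\label{sec:related}

Stochastic bandits with linear combinatorial rewards were studied by \citet{gai}, and with approximation oracles by \citet{chen}. \citet{kveton15} proved a distribution-free bound of order $\sqrt{n\ln n}$ for an upper confidence (UCB) policy, and \citet{kveton14} treated matroid constraints. MOSS is due to \citet{audibert}, and its anytime version to \citet{degenne}. \citet{ye} obtained regret of order $\sqrt n$ with a combinatorial MOSS policy. Our regret bound for a general clock follows the usual analysis of MOSS \citep[Chapter 9]{lattimore}. Its role is to measure the cost of the clock, and it does not compete with these minimax results.

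The behavior of policies under ties has mainly been studied for single play. \citet{kalvit} show that the shares of tied arms under UCB become equal in probability. \citet{cowan} study equalization for policies with slowly inflated sample means. \citet{praharaj} show that under MOSS and many of its variants the counts of tied arms do not concentrate around deterministic values. \citet{chenlu} prove a trade-off between worst-case regret and the variability of the counts from one run to another. Our question concerns the path of a single run.

Policies that stop exploring are known to settle on one arm, possibly a wrong one \citep{rothschild}. The closest result of this kind that we know is in \citet{zhou}, whose analysis of regularized greedy policies for Bernoulli arms rules out endless switching between arms of equal mean. A policy with sublinear regret on all instances must keep returning to its alternatives, and each return is a new chance to displace the leader. We are not aware of an earlier lock-in theorem for such index policies, or for greedy policies under general combinatorial constraints.

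Several ideas in our proofs are classical. The form of the test is that of \citet{chung} for long intervals without zeros of a random walk. Summing disjoint events over scales goes back at least to \citet{farrell}, and we use mixing in the sense of \citet{renyi}. Our matroid argument is related to the analysis of index policies through running minima in \citet{weber}.

\section{Some Motivation Examples}\label{sec:examples}

We use the three settings of \citet{li}. Each of them produces exact ties.

\subsection{Online advertisement placement}
A site fills $N$ slots from a pool of $K$ advertisements. If two equivalent advertisements compete for the last slot, either choice is optimal. The site may still want a page that eventually stays the same.

\subsection{Stochastic shortest paths}
Networks are often built with parallel routes of identical design. Moving traffic among them does not reduce the expected delay, and it disturbs routing tables and packet order.

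\subsection{Channel access in multi-hop networks}
Users choose channels so that neighbors in a conflict graph do not collide. If the channels are statistically identical, permuting them turns one optimal assignment into another. The users would like to agree on one of these assignments.

\section{Problem Formulation}\label{sec:model}

There are $K$ arms. In each round the vector of their values is drawn from a fixed distribution on $[0,1]^K$, independently of the past. This distribution is the \emph{instance}, and $\mu_k$ is the mean of arm $k$. The instance is \emph{regular} if the arms are independent of one another and each has positive variance. Our regret upper bounds hold for all instances. Our lock-in results are for regular ones.

A \emph{strategy} is a nonempty set of at most $N$ arms belonging to a given family $F$. The family is \emph{uniform} if all its strategies have exactly $N$ arms. The bases of a matroid form a uniform family. For a vector $w$ we write $w(S)=\sum_{k\in S}w_k$. In round $t$, a policy selects $S_t\in F$ and observes the values of the arms in $S_t$. It may randomize, and it does not know the horizon. With $\lambda_1=\max_{S\in F}\mu(S)$, the regret and the $\beta$-regret are
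\[
\Reg(n)=n\lambda_1-\E\sum_{t\le n}\mu(S_t),\qquad
\Reg_\beta(n)=\frac{n\lambda_1}{\beta}-\E\sum_{t\le n}\mu(S_t).
\]
The \emph{worst-case regret} is the supremum of $\Reg(n)$ over instances. Table~\ref{tab:notation} collects the notation.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{c|l}
\hline
$X$ & number of strategies in $F$\\
$m_k(t)$ & number of observations of arm $k$ in rounds $1,\dots,t$\\
$\tilde\mu_k(t)$ & average of these observations\\
$T_S(t)$ & number of plays of strategy $S$ in rounds $1,\dots,t$\\
$D(t)$ & $t-\max_S T_S(t)$, the rounds spent away from the most played strategy\\
$c(t)$, $d(t)$ & clock and lock-in rate\\
\hline
\end{tabular}
\end{table}

\step{Rates.} A \emph{rate function} is a function $f$ on $[1,\infty)$ with $f(1)=1$ such that, for some $a>0$,
\[
s^af(t)\le f(st)\le s f(t)\qquad\text{for all } s,t\ge1 .
\]
In particular $f(t)\le t$. An expression such as $t^{2/3}(\ln t)^\gamma$ or $t/(\ln t)^2$ stands for a rate function that is a constant multiple of it for large $t$.

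\step{Lock-in.} Let $d$ be a rate function. A run \emph{locks in at rate $d$} if $D(t)=o(d(t))$. It \emph{locks in} if $D(t)=o(t)$. In that case the most played strategy is eventually constant, and its share of the rounds tends to one.

\step{Optimism.} On a uniform family, we call a policy \emph{optimistic} if it obeys the following rule from some fixed round on:
\begin{quote}
If $T_S(t)>t/2$, and some previously played strategy $S'$ satisfies $\tilde\mu(S')>\tilde\mu(S)$ after round $t$, then $S$ is not played in round $t+1$.
\end{quote}
Such a policy may explore as it likes, but it gives no benefit of the doubt to the majority strategy.

The definition covers every policy that maximizes a sum of indices $\tilde\mu_k+b(t,m_k)$, where the bonus $b$ is nonincreasing in $m_k$. Indeed, $S'\setminus S$ and $S\setminus S'$ have the same size, and every arm of the first set has fewer observations than every arm of the second. Greedy, UCB, anytime MOSS and DFL are of this form.

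\section{Lock-In of the Distribution-Free Learning Policy}\label{sec:policy}

\subsection{The policy and its regret}

Let $c$ be a rate function, and write $\ln_+y=\max\{\ln y,0\}$.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Policy DFL$(c)$.} In round $t$, give arm $k$ the index
\[
w_k(t)=\tilde\mu_k(t-1)+b\bigl(t,m_k(t-1)\bigr),\qquad
b(t,m)=\sqrt{\frac1m\ln_+\frac{c(t)}{Km}},
\]
and play a strategy in $F$ of maximum total index. An arm that has not been observed has index $1$. Equal total indices are resolved by any rule that does not look at the future.}}
\medskip

The policy of \citet{li} is DFL$(t^{2/3})$, which we call DFL. Their formula does not specify a finite index for an unobserved arm, and the value $1$ is our convention. We first give a distribution-free and a distribution-dependent bound.

\begin{lemma}\label{lem:free}
For every family, every instance and every $n$, DFL$(c)$ satisfies
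\[
\Reg(n)\le 13\,Nn\sqrt{K/c(n)} .
\]
If $F$ consists of $K/N\ge2$ disjoint strategies of size $N$, $n\ge8$ and $c(n)\ge K$, then some instance has $\Reg(n)\ge \frac1{222}Nn\sqrt{K/c(n)}$.
\end{lemma}

\begin{lemma}\label{lem:dependent}
If $\sum_t c(t)^{-2}<\infty$, then DFL$(c)$ has $\Reg(n)=O(\ln n)$ on every fixed instance.
\end{lemma}

The proofs are in Appendices~\ref{app:free} and~\ref{app:dependent}. Taking $c(t)=t^{2/3}$ settles the regret of DFL.

\begin{theorem}\label{thm:regret}
The regret of DFL is at most $13N\sqrt K\,n^{2/3}$, and this is tight up to an absolute constant on the families of Lemma~\ref{lem:free}. On each fixed instance the regret is $O(\ln n)$.
\end{theorem}

\subsection{The exact cost of lock-in}

For rate functions $c$ and $d$, consider the condition
\begin{equation}\label{eq:test}
\sum_{n\ge1}\frac1n\sqrt{\frac{c(n)}{d(n)}}<\infty .
\end{equation}
With $r(n)=n/\sqrt{c(n)}$, this is the test in the abstract. The first lemma shows that it is sufficient for matroids.

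\begin{lemma}\label{lem:matroid}
Let $F$ be the set of bases of a matroid, and suppose that \eqref{eq:test} holds. On every regular instance, DFL$(c)$ almost surely locks in at rate $d$ on an optimal strategy.
\end{lemma}

The second lemma shows that it is necessary. It needs neither a matroid nor the specific form of DFL.

\begin{lemma}\label{lem:necessary}
Let $F$ be a uniform family with at least two strategies, and suppose that \eqref{eq:test} fails. Consider an optimistic policy whose regret is $O(n/\sqrt{c(n)})$ uniformly over instances with independent Bernoulli arms. When all arms are independent Bernoulli$(1/2)$, this policy locks in at rate $d$ with probability zero.
\end{lemma}

The proofs are in Appendices~\ref{app:matroid} and~\ref{app:necessary}. Together with Lemma~\ref{lem:free}, they give our main theorem.

\begin{theorem}\label{thm:main}
Let $F$ be the set of bases of a matroid with at least two bases, and let $c,d$ be rate functions. The following are equivalent.
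\begin{enumerate}
\item[(i)] Condition \eqref{eq:test} holds.
\item[(ii)] DFL$(c)$ almost surely locks in at rate $d$ on every regular instance.
\item[(iii)] Some optimistic policy with worst-case regret $O(n/\sqrt{c(n)})$ almost surely locks in at rate $d$ on every regular instance.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:matroid} gives (i)$\Rightarrow$(ii). DFL$(c)$ is optimistic, so Lemma~\ref{lem:free} gives (ii)$\Rightarrow$(iii). Lemma~\ref{lem:necessary} gives (iii)$\Rightarrow$(i).
\end{proof}

\begin{corollary}\label{cor:exponents}
For such a matroid and $\gamma\ge0$:
\begin{enumerate}
\item[(a)] DFL almost surely locks in at rate $t^{2/3}(\ln t)^\gamma$ on every regular instance if and only if $\gamma>2$.
\item[(b)] There is an optimistic policy with worst-case regret $O(\sqrt n(\ln n)^\gamma)$ that almost surely locks in on every regular instance if and only if $\gamma>1$.
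\end{enumerate}
\end{corollary}

For (b), take $c(t)=t/(\ln t)^{2\gamma}$ and $d(t)=t$. Thus an optimistic policy that locks in cannot even match the $\sqrt{n\ln n}$ regret of UCB. Some slowing of the clock is unavoidable, although the exponent $2/3$ is more than lock-in requires.

\subsection{Arbitrary constraints}

Without an exchange property, we still obtain a test of the same shape, with an unspecified exponent in place of $1/2$.

\begin{lemma}\label{lem:general}
For every family $F$ and every regular instance there is $\theta>0$ with the following property. If
\begin{equation}\label{eq:theta}
\sum_{n\ge1}\frac1n\Bigl(\frac{c(n)}{d(n)}\Bigr)^{\theta}<\infty,
\end{equation}
then DFL$(c)$ almost surely locks in at rate $d$ on an optimal strategy.
\end{lemma}

The proof is in Appendix~\ref{app:general}. It has the following consequence.

\begin{theorem}\label{thm:general}
For every family and every regular instance there is $\gamma<\infty$ such that DFL almost surely locks in on an optimal strategy at rate $t^{2/3}(\ln t)^\gamma$. With the clock $c(t)=t\exp(-(\ln\ln t)^2)$, the policy has worst-case regret $n^{1/2+o(1)}$ and almost surely locks in for every family and every regular instance.
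\end{theorem}

\begin{proof}
For the first claim, take $\gamma>1/\theta$. For the second, \eqref{eq:theta} holds with $d(t)=t$ for every $\theta>0$, and Lemma~\ref{lem:free} bounds the regret.
\end{proof}

On uniform families with at least two strategies, Lemma~\ref{lem:necessary} shows that $\gamma>2$ is necessary in the symmetric Bernoulli instance. Some assumption on the variances is also necessary, since the policy may alternate between two equal constant arms.

\section{Lock-In with a $\beta$-Approximation Algorithm}\label{sec:beta}

Suppose that maximizing the index is hard, and that we only have an oracle that, given nonnegative weights $w$, returns $S\in F$ with $w(S)\ge\max_{S'\in F}w(S')/\beta$. Playing its output cannot guarantee lock-in, because the oracle may alternate between two acceptable answers. Remembering its answers removes this obstacle.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
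\textbf{Pooled DFL$(c)$.} In round $t$, compute the indices of DFL$(c)$ and call the oracle once. Let $F_t$ be the set of all strategies it has returned so far. Play a strategy in $F_t$ of maximum total index.}}
\medskip

\begin{theorem}\label{thm:beta}
For every $\beta$-approximation oracle and every instance, pooled DFL$(c)$ satisfies
\[
\Reg_\beta(n)\le13\,Nn\sqrt{K/c(n)} .
\]
On a regular instance, if \eqref{eq:theta} holds with the exponent of Lemma~\ref{lem:general}, then it almost surely locks in at rate $d$ on a strategy of mean at least $\lambda_1/\beta$.
\end{theorem}

Appendices~\ref{app:free} and~\ref{app:general} are written in this generality. The price of the variant is that the pool must be stored and searched.

\section{A Revisit to Motivation Examples}\label{sec:revisit}

We assume regular instances throughout this section.

\subsection{Online advertisement placement}
If any $N$ of the $K>N$ advertisements may be shown, the strategies are the bases of a uniform matroid. DFL shows one fixed page in all but $o(t^{2/3}(\ln t)^{2+\epsilon})$ rounds, and the exponent $2$ cannot be lowered. With an additional constraint on the bids, Theorem~\ref{thm:general} still gives lock-in.

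\subsection{Stochastic shortest paths}
In a layered network all routes have the same number of edges. Taking one minus the delay as the reward of an edge gives a uniform family, and DFL settles on one shortest route. If there are at least two routes and all delays are fair coins, an optimistic policy with worst-case regret $O(\sqrt n\ln n)$ almost surely fails to settle.

\subsection{Channel access in multi-hop networks}
The offline problem is a maximum weight independent set problem. With any $\beta$-approximation algorithm for it, pooled DFL settles on one assignment whose throughput is at least a $1/\beta$ fraction of the optimum. If there are more channels than the maximum degree of the conflict graph, every maximal assignment serves all users. These assignments form a uniform family, so Lemma~\ref{lem:necessary} applies to them as well.

\section{Conclusion and Discussion}\label{sec:conclusion}

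The slow clock of DFL has a cost and a benefit. It raises the worst-case regret to $n^{2/3}$, and it makes the policy choose among tied optimal strategies. Under matroid constraints, varying the clock traces out the exact trade-off available to optimistic policies.

Three limitations remain. First, we do not know whether $\theta=1/2$ works for every family. Overlapping strategies refresh one another's estimates, which might prolong a challenge to the leader. Second, our impossibility result concerns optimistic policies on uniform families. A policy that keeps its majority strategy until there is significant evidence against it is not covered, and we make no claim about its regret. Third, lock-in is an asymptotic property, and our proofs use independence between arms. Useful finite-time bounds and the correlated case are open.

\appendix
\section{Appendix}

\subsection{Preliminaries}\label{app:prelim}

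List the successive observations of arm $k$, and pad the list with independent copies if it is finite. Each list is i.i.d., because a strategy is chosen before its values are seen. Let $Z_k(m)$ be the sum of the first $m$ entries minus $m\mu_k$, and let $\bar Z_k(m)=Z_k(m)/m$.

On a regular instance we generate the $K$ lists independently in advance, together with a random seed for the policy and the oracle. At any stopping time, the unread entries are then independent of the past and of one another, and they have their original distributions.

By Hoeffding's lemma \citep{hoeffding}, $\exp\{8\gamma(\pm Z_k(m)-\gamma m)\}$ is a supermartingale for each sign. Hence, for $\alpha,\gamma,z,H>0$,
\begin{equation}\label{eq:hoeffding}
\Prob\{\exists m:\ \pm Z_k(m)\ge\alpha+\gamma m\}\le e^{-8\alpha\gamma},\qquad
\Prob\Bigl\{\max_{m\le H}\pm Z_k(m)\ge z\Bigr\}\le e^{-2z^2/H}.
\end{equation}
The second inequality is the first with $\alpha=z/2$ and $\gamma=z/(2H)$.

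We use two elementary facts about growth. A rate function changes by a bounded factor on $[t,Lt]$, so the series in \eqref{eq:theta} converges if and only if $\sum_j(c(L^j)/d(L^j))^\theta$ does, for any integer $L\ge2$. Convergence implies $c(t)=o(d(t))$. Also, $D(t)$ increases by $0$ or $1$ in each round. Therefore $D(2^j)=o(d(2^j))$ implies $D(t)=o(d(t))$.

To treat DFL$(c)$ and pooled DFL$(c)$ together, put $F_t=F$ and $\beta=1$ for the former. In both cases $F_t$ increases to a limit $F_\infty$, which it reaches in finite time. Let $S^*$ be an optimal strategy in $F$.

\begin{lemma}\label{lem:eventual}
Almost surely, $\liminf_t w_k(t)\ge\mu_k$ for every $k$. If $c(t)=o(t)$, then almost surely:
\begin{enumerate}
\item[(a)] for all large $t$, every most played strategy has the largest mean in $F_\infty$;
\item[(b)] if the run locks in on $S$, then $\mu(S)\ge\lambda_1/\beta$.
\end{enumerate}
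\end{lemma}

\begin{proof}
If arm $k$ is never observed, its index is $1$. If its count stops at a positive value, its bonus tends to infinity. Otherwise the strong law of large numbers applies. This proves the first claim.

For (a), let $2Ny>0$ be smaller than every nonzero difference between the means of two strategies. By the first claim, in all large rounds, a strategy that is not best in $F_\infty$ can be played only if one of its arms has $w_k(t)>\mu_k+y$. There is a finite random $m_0\ge1$ with $\bar Z_k(m)\le y$ for all $k$ and all $m\ge m_0$. The arm in question must therefore have a count below $\max\{m_0,c(t)/K\}$. Only $O(c(t))=o(t)$ of the first $t$ rounds play such an arm, whereas a most played strategy has at least $t/X$ plays.

For (b), the total index of $S$ tends to $\mu(S)$. Whenever $S$ is played, this total is at least $\sum_{k\in S^*}w_k(t)/\beta$. Now use the first claim.
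\end{proof}

\subsection{Proof of Lemma~\ref{lem:free} and the regret bound in Theorem~\ref{thm:beta}}\label{app:free}

\step{1. Splitting the regret.} The total index of $S_t$ is at least $1/\beta$ times that of $S^*$. Hence
\begin{equation}\label{eq:split}
\frac{\lambda_1}{\beta}-\mu(S_t)\le\sum_{k\in S^*}(\mu_k-w_k(t))_+ +\sum_{k\in S_t}(w_k(t)-\mu_k).
\end{equation}

\step{2. Underestimation.} Put $M=c(t)/K$ and let $y>0$. If $w_k(t)\le\mu_k-y$ and the count $m$ lies in $[2^i,2^{i+1})$, then
\[
-Z_k(m)\ge2^iy+\sqrt{2^i\ln_+(M/2^{i+1})}.
\]
By \eqref{eq:hoeffding},
\[
\Prob\{w_k(t)\le\mu_k-y\}\le\sum_{i\ge0}\frac{2^{i+1}}{M}e^{-2^iy^2}\le\frac4M\int_0^\infty e^{-xy^2}\,dx=\frac4{My^2}.
\]
Integrating the minimum of this bound and $1$ gives $\E(\mu_k-w_k(t))_+\le4\sqrt{K/c(t)}$. Since $c(t)\ge c(n)t/n$ for $t\le n$, the first sum in \eqref{eq:split} contributes at most $8Nn\sqrt{K/c(n)}$ over $n$ rounds.

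\step{3. Overestimation.} First observations contribute at most $\min\{K,Nn\}\le\sqrt{NKn}$. For any $\delta>0$, a play of arm $k$ at count $m\ge1$ contributes at most
\[
\delta+(\bar Z_k(m)-\delta)_+ +b(n,m).
\]
Each pair $(k,m)$ occurs at most once, and there are at most $Nn$ plays of arms. With $M=c(n)/K$,
\[
\sum_{m\ge1} b(n,m)\le\int_0^M\sqrt{\frac{\ln(M/x)}x}\,dx=\sqrt{2\pi M},
\qquad
\sum_{m\ge1}\E(\bar Z_k(m)-\delta)_+\le\int_\delta^\infty\sum_{m\ge1}e^{-2my^2}dy\le\frac1{2\delta}.
\]
Take $\delta=\sqrt{K/(2Nn)}$. The second sum in \eqref{eq:split} contributes at most $(1+\sqrt2)\sqrt{NKn}+\sqrt{2\pi Kc(n)}$. Because $c(n)\le n$, this is at most $5Nn\sqrt{K/c(n)}$, which proves the upper bound.

\step{4. The lower bound.} Put $M=c(n)/K\in[1,n/2]$. Choose an odd integer $m\in[M,M+2]$, and let $\delta=1/(4\sqrt m)$. Let all arms of one strategy equal a common Bernoulli$(1/2+\delta)$ coin, and let all other arms be constantly $1/2$.

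For a fair coin, the average of $m$ tosses is below $1/2$ with probability $1/2$. The Kullback--Leibler divergence of $m$ biased tosses from $m$ fair ones is at most $4m\delta^2=1/4$. By Pinsker's inequality, the same event has probability at least $1/2-\sqrt{1/8}>1/8$ for the biased coin.

On this event, the best strategy has total index below $N/2$ whenever its count is $m$ in the first $n$ rounds. It is therefore played at most $m$ times. Since $m\le3M$ and $n-m\ge n/4$,
\[
\Reg(n)\ge\frac18N\delta(n-m)\ge\frac{Nn}{222\sqrt M}.\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:dependent}}\label{app:dependent}

We may assume that some strategy is suboptimal. Let $2Ny$ be the smallest positive gap. A suboptimal play in round $t$ requires an arm of $S^*$ with $w_k(t)\le\mu_k-y$, or a played arm with $w_k(t)\ge\mu_k+y$.

For a given arm, Hoeffding's inequality bounds the probability of the first event by
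\[
\sum_{m\ge1}e^{-2m(y+b(t,m))^2}\le\frac{K^2}{c(t)^2}\sum_{m\ge1}m^2e^{-2my^2},
\]
which is summable in $t$. For $t\le n$, the second event requires a count $m\le4y^{-2}\ln n$ or $\bar Z_k(m)\ge y/2$. The expected number of such plays of arm $k$ is at most $1+4y^{-2}\ln n+\sum_m e^{-my^2/2}$. Each suboptimal round costs at most $N$. \qed

\subsection{Proof of Lemma~\ref{lem:matroid}}\label{app:matroid}

We need a standard estimate for a random walk with small drift, and include its proof.

\begin{lemma}\label{lem:persist}
Let $Z$ be a random walk started at $0$, with centered steps in $[-1,1]$ of variance $v>0$. For $u\ge0$ and positive integers $M,H$,
\[
\Prob\{Z(m)\ge-um\text{ for } M\le m\le M+H\}\le\frac{16}{v}\bigl(u+H^{-1/2}\bigr)\bigl(2+\sqrt M+uM\bigr).
\]
\end{lemma}

\begin{proof}
Put $\eta=8(u+H^{-1/2})/v$. The claim is trivial if $\eta>1$. Otherwise let $Y(h)=Z(M+h)+u(M+h)$, and let $\phi=\E e^{-\eta(Z(1)+u)}$. Since $e^z\ge1+z+z^2/3$ on $[-1,1]$,
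\[
\ln\phi\ge\eta^2v/4-\eta u\ge1/H .
\]
Condition on $Y(0)=y\ge0$, and let $p$ be the probability that $Y$ stays nonnegative up to step $H$. Stop the martingale $e^{-\eta Y(h)}\phi^{-h}$ at step $H$, or earlier if $Y$ becomes negative. At the stopping time $Y\ge-1$, so
\[
e^{-\eta y}\le e^\eta(1-p)+p/2\le e^\eta-p/2 .
\]
Thus $p\le2(e^\eta-e^{-\eta y})\le2\eta(2+y)$. Finally, $\E\,Y(0)_+\le\sqrt M+uM$.
\end{proof}

Fix $\epsilon>0$. For $n=2^j$, put $M=\lceil c(n)/K\rceil$ and $x=2\lceil\epsilon d(n)\rceil$. For large $j$ we have $x\ge4M$. In the first $n$ rounds, an arm with count at least $M$ has no bonus. Define
\[
\Psi_k=\sup_{m\ge x}(-\bar Z_k(m))_+,\qquad \Psi=\max_k\Psi_k ,
\]
and let $E_k(n)$ be the event that $\bar Z_k(m)\ge-\Psi$ for all $M\le m\le x/2$.

\step{1. Many plays away from the leader give a circuit.} Let $V=\{k:m_k(n)\ge x\}$. At most $Kx$ rounds play an arm outside $V$. If $V$ is independent in the matroid, the basis played in every other round equals $V$. So $D(n)>Kx$ implies that $V$ contains a circuit $\mathcal C$.

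\step{2. A circuit forces one of the events $E_k(n)$.} Let $\rho$ be the smallest mean in $\mathcal C$, and let $\mathcal C_0$ be the set of arms in $\mathcal C$ with that mean. Let $s$ be the first time at which all arms of $\mathcal C_0$ have count at least $M$. Some $k_0\in\mathcal C_0$ has count exactly $M$ at time $s$.

Since $s\ge M$, Lemma~\ref{lem:eventual} shows that almost surely, for all large $n$, the arms of $\mathcal C\setminus\mathcal C_0$ have index at least $\rho$ after time $s$. In rounds $s+1,\dots,n$, an arm $k\in\mathcal C_0$ with count $m$ has index $\rho+\bar Z_k(m)$. Call it \emph{low} if this index is less than $\rho-\Psi$. A low arm has count below $x$.

We claim that no low arm is played in these rounds. Otherwise, let $t\le n$ be the last round in which a low arm $k$ is played. The arm $k$ is spanned by $\mathcal C\setminus\{k\}$ but not by $S_t\setminus\{k\}$. So there is $f\in\mathcal C\setminus S_t$ such that $(S_t\setminus\{k\})\cup\{f\}$ is a basis. Since $S_t$ has maximum index,
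\[
w_f(t)\le w_k(t)<\rho-\Psi .
\]
Hence $f$ belongs to $\mathcal C_0$ and is low. Its count is below $x$ after round $t$ and at least $x$ after round $n$, so it is played again by round $n$. Its index does not change until that play. This contradicts the choice of $t$.

The arm $k_0$ is played at each of the counts $M,\dots,x-1$ in rounds $s+1,\dots,n$. By the claim, $E_{k_0}(n)$ holds.

\step{3. The probability of $E_k(n)$.} Put $\Gamma=\sup_{m\ge x}(Z_k(x/2)-Z_k(m))_+/m$. On $E_k(n)$ we have $-Z_k(x/2)\le\Psi x/2$, and so $\Psi_k\le\Psi/2+\Gamma$. It follows that on $E_k(n)$,
\[
\Psi\le U:=2\Gamma+\max_{k'\ne k}\Psi_{k'} .
\]
The variable $U$ is independent of the first $x/2$ entries of list $k$. By \eqref{eq:hoeffding}, $\Gamma$ and each $\Psi_{k'}$ exceed $y$ with probability at most $e^{-2xy^2}$. Therefore $\E U^2=O(1/x)$.

Condition on $U$ and apply Lemma~\ref{lem:persist} with $u=U$ and $H=x/2-M\ge x/4$. With constants depending only on the instance,
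\[
\Prob(E_k(n))=O\Bigl(\sqrt{M/x}+M/x\Bigr)=O\Bigl(\sqrt{c(n)/(\epsilon d(n))}\Bigr).
\]

\step{4. Conclusion.} By \eqref{eq:test}, these probabilities are summable over $n=2^j$. The Borel--Cantelli lemma and Steps 1 and 2 give $D(2^j)\le2K\lceil\epsilon d(2^j)\rceil$ for all large $j$, almost surely. Letting $\epsilon$ tend to zero along a sequence gives $D(t)=o(d(t))$. The limiting strategy is optimal by Lemma~\ref{lem:eventual}. \qed

\subsection{Proof of Lemma~\ref{lem:necessary}}\label{app:necessary}

We may assume $c\le d$. Indeed, $\min\{c,d\}$ is a rate function, the regret hypothesis holds for it, and \eqref{eq:test} still fails. Let $\Prob$ refer to the instance with independent Bernoulli$(1/2)$ arms.

Suppose that lock-in at rate $d$ has positive probability. Put $\epsilon=1/(32N)$. There are then a strategy $S$ and a time $t_0$ such that
\[
\tau=\min\{t\ge t_0:\ t-T_S(t)>\epsilon d(t)\}
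\]
is infinite with probability $q>0$. We construct disjoint events whose probabilities have an infinite sum.

\step{1. One walk controls all competitors.} List the observations of arms outside $S$ in the order in which they are made, ordering each round by arm number. Code them as $\pm1$, and pad the sequence with independent signs if it is finite. Let $W(i)$ be the sum of the first $i$ signs.

Let $\mathcal G_i$ be generated by the seed, the \emph{entire} lists of the arms in $S$, and the first $i$ signs. The round and the arm of the next outside observation are determined by $\mathcal G_i$, and its value is fresh. Thus $W$ is a simple random walk independent of $\mathcal G_0$. Together, $\mathcal G_0$ and $W$ determine the run.

Put $u(t)=\sum_{k\notin S}m_k(t)$, so that $u(t)\le N(t-T_S(t))$. Summing over the strategies played so far gives
\begin{equation}\label{eq:identity}
\sum_{S'}T_{S'}(t)\sum_{k\in S'\setminus S}\Bigl(\tilde\mu_k(t)-\frac12\Bigr)
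=\sum_{k\notin S}Z_k(m_k(t))=\frac12W(u(t)).
\end{equation}
If $W(u(t))>0$, some previously played $S'$ has a positive inner sum in \eqref{eq:identity}. If also $\tilde\mu_k(t)\le1/2$ for all $k\in S$, then $\tilde\mu(S')>\tilde\mu(S)$, because $|S'\setminus S|=|S\setminus S'|$.

\step{2. Small regret forces outside observations.} We claim that for each $\eta>0$ there is $\kappa\in(0,1/4]$ such that
\begin{equation}\label{eq:explore}
\Prob\{u(n)<\lfloor\kappa c(n)\rfloor\}\le\eta\qquad\text{for all large }n .
\end{equation}
Put $x=\lfloor\kappa c(n)\rfloor\le n/4$. Choose an arm $k\notin S$ that belongs to some strategy. Let $\Prob'$ refer to the instance in which its mean is raised by $\delta=1/(4\sqrt x)$.

The event $E=\{m_k(n)<x\}$ contains $\{u(n)<x\}$, and it depends on list $k$ only through the first $x$ entries. On these entries, the likelihood ratio $d\Prob/d\Prob'$ has second moment $(1-4\delta^2)^{-x}\le2$ under $\Prob'$. The Cauchy--Schwarz inequality gives $\Prob'(E)\ge\Prob(E)^2/2$.

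Under $\Prob'$, each round that omits $k$ costs $\delta$. If \eqref{eq:explore} fails at $n$, the regret under $\Prob'$ is at least
\[
\frac{\eta^2}{2}\,\delta\,(n-x)\ge\frac{\eta^2n}{16\sqrt{\kappa c(n)}} .
\]
For small $\kappa$, this contradicts the regret hypothesis.

\step{3. Favorable starting positions.} Choose an integer $L\ge2$ with $d(Lt)\ge36\,d(t)$ for all $t$. Put
\[
n_j=L^j,\qquad x_j=\lfloor\kappa c(n_j)\rfloor,\qquad y_j=\bigl\lceil\sqrt{d(n_j)}\,\bigr\rceil .
\]
Then $x_j$ is nondecreasing and tends to infinity, $2\sqrt{x_j}\le y_j$, and $y_{j+1}\ge3y_j$. Let $H_j$ be the event that
\[
Z_k(m)\le0\ \text{ for all }k\in S,\ n_j/2\le m\le2n_j,
\qquad\text{and}\qquad \sqrt{x_j}\le W(x_j)\le2\sqrt{x_j}.
\]
By Donsker's theorem and independence, $\Prob(H_j)$ tends to a constant $p_*>0$ that does not depend on $\kappa$. The limit is unchanged if we condition on the seed and on finitely many steps of these $N+1$ walks. The event $\{\tau=\infty\}$ can be approximated in probability by events that depend only on such data. Therefore
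\[
\Prob(H_j\cap\{\tau=\infty\})\longrightarrow qp_* .
\]
Fix $\kappa$ so that \eqref{eq:explore} holds with $\eta=qp_*/2$. Let $\sigma_j$ be the round of outside observation number $x_j$, with $\sigma_j=\infty$ if there is none. The event
\[
B_j=H_j\cap\{\sigma_j\le n_j\}\cap\{\sigma_j\le\tau\}
\]
belongs to $\mathcal G_{x_j}$, and $\Prob(B_j)\ge qp_*/3$ for all large $j$.

\step{4. Long excursions.} Let $A_j$ be the event that $B_j$ holds and that, starting from step $x_j$:
\begin{itemize}
\item $W$ reaches $y_j$ before $0$;
\item from there it reaches $0$ before $3y_j$, and takes more than $y_j^2/8$ steps to do so.
\end{itemize}
By the gambler's ruin formula, the first requirement has conditional probability at least $\sqrt{x_j}/y_j$. By the same formula and Kolmogorov's inequality, the second has conditional probability at least $2/3-1/8>1/2$. Thus, for large $j$,
\[
\Prob(A_j)\ge\frac{qp_*}{6}\,\frac{\sqrt{x_j}}{y_j}.
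\]
Since \eqref{eq:test} fails, $\sum_j\Prob(A_j)=\infty$.

\step{5. The events are disjoint.} Suppose that $A_j$ holds with $j$ large, and write $n=n_j$. Then $W(i)>0$ for $x_j\le i\le d(n)/8$. By the definition of $\tau$,
\begin{equation}\label{eq:ubound}
u(t)\le N\epsilon\, d(2n)\le d(n)/16\qquad\text{whenever } t_0\le t<\tau\text{ and }t\le2n .
\end{equation}

We first show that $\tau\le2n$. Otherwise, for $n\le t\le2n$ we have $x_j\le u(t)\le d(n)/16$, so $W(u(t))>0$. We also have $T_S(t)>t/2$. The counts of the arms in $S$ therefore lie in $[n/2,2n]$, and their empirical means are at most $1/2$ by $H_j$. By Step 1 and optimism, $S$ is not played in rounds $n+1,\dots,2n$. This gives $2n-T_S(2n)\ge n>\epsilon d(2n)$, contrary to $\tau>2n$.

Also $\tau\ge\sigma_j\ge x_j/N>t_0$. Applying \eqref{eq:ubound} at time $\tau-1$ gives
\[
u(\tau)\le d(n)/16+N\le d(n)/8 .
\]
Now suppose that $A_{j'}$ also holds for some $j'>j$. Since $\sigma_{j'}\le\tau$, we have $x_j\le x_{j'}\le u(\tau)\le d(n)/8$. So step $x_{j'}$ lies inside the excursion described by $A_j$. That excursion ends at $0$ without reaching $3y_j\le y_{j'}$, which contradicts $A_{j'}$.

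The events $A_j$ are therefore disjoint for large $j$, and this contradicts Step 4. \qed

\subsection{Proof of Lemma~\ref{lem:general} and lock-in in Theorem~\ref{thm:beta}}\label{app:general}

Assume $X\ge2$. All constants below depend only on $F$ and the instance. Fix a large $n$, and put
\[
M=\lceil c(n)/K\rceil,\qquad \Lambda=2K+2,\qquad \ell_i=M\Lambda^i,\qquad \sigma_i=\min\{t:D(t)=\ell_i\}.
\]
We show that at most of the levels $\ell_i$, the growth of $D$ is stopped until time $n$ with a fixed positive probability.

\step{1. Most levels have moderate errors.} Define
\[
Q_i=\max_k\sup_{m\ge0}\frac{|Z_k(m)|\sqrt{\ell_i}}{\max\{m,\ell_i\}},\qquad
Y_h=\frac1{\sqrt{\ell_h}}\sum_k\max_{\ell_{h-1}\le m\le\ell_h}|Z_k(m)-Z_k(\ell_{h-1})| ,
\]
where $h\ge0$ and $\ell_{-1}=0$. Suppose $\ell_{g-1}<m\le\ell_g$. Then $|Z_k(m)|\le\sum_{h\le g}\sqrt{\ell_h}\,Y_h$, and $\max\{m,\ell_i\}\ge\ell_{\max\{h,i\}}/\Lambda$ for every $h\le g$. Hence
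\[
Q_i\le\Lambda\sum_{h\ge0}\Lambda^{-|i-h|/2}Y_h .
\]
It follows that $\sum_{i<J}Q_i\le\sum_ha_hY_h$, where $0\le a_h\le C_1$ and $\sum_ha_h\le C_1J$ for a constant $C_1$.

The $Y_h$ are independent, and \eqref{eq:hoeffding} gives $\E e^{C_1Y_h}\le e^{C_2}$ uniformly in $h$ and $M$. By Jensen's inequality, $\E e^{a_hY_h}\le e^{C_2a_h/C_1}$. So $\E\exp(\sum_{i<J}Q_i)\le e^{C_2J}$. With $A=2(C_2+1)$, Markov's inequality yields
\begin{equation}\label{eq:calm}
\Prob\{Q_i>A\text{ for more than $J/2$ of the indices } 0\le i<J\}\le e^{-J}.
\end{equation}

Call level $i$ \emph{calm} if $\sigma_i\le n$ and the counts $m_k$ at time $\sigma_i$ satisfy
\[
|Z_k(m_k)|\le A\max\{m_k,\ell_i\}/\sqrt{\ell_i}\qquad\text{for all }k .
\]
This is decided by the history at time $\sigma_i$. It holds whenever $\sigma_i\le n$ and $Q_i\le A$.

\step{2. A barrier appears with positive probability.} Condition on the history at a calm level, and write $\ell=\ell_i$. Let $S$ be a most played strategy at time $\sigma_i$, chosen by a fixed rule. Since $\ell\le(X-1)T_S(\sigma_i)$, the arms in $S$ have counts $m_k\ge\ell/X$. The other arms have counts $m_k\le\ell$. Put $a=(A+1)X$. The \emph{barrier event} is that
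\begin{align}
\bar Z_k(m)&\ge-a/\sqrt\ell &&\text{for all } k\in S\text{ and } m\ge m_k,\label{eq:inside}\\
\bar Z_k(m)&\le-2Na/\sqrt\ell &&\text{for all } k\notin S\text{ and } 2\ell\le m\le\Lambda\ell.\label{eq:outside}
\end{align}

For $k\in S$, calmness gives $Z_k(m_k)\ge-AXm_k/\sqrt\ell$. By \eqref{eq:hoeffding}, with probability at least $1-e^{-8m_kX^2/\ell}\ge1/2$, we have $Z_k(m)-Z_k(m_k)\ge-Xm/\sqrt\ell$ for all $m\ge m_k$. These two bounds imply \eqref{eq:inside}.

For $k\notin S$, calmness gives $Z_k(m_k)\le A\sqrt\ell$. At least $\ell$ unread entries remain up to position $2\ell$. The arm has positive variance, so by the central limit theorem there is $p_0\in(0,1)$ such that, for all large $\ell$,
\[
Z_k(2\ell)-Z_k(m_k)\le-\bigl(A+2Na\Lambda+\sqrt\Lambda\bigr)\sqrt\ell
\]
with probability at least $p_0$. Independently, with probability at least $1-e^{-2}$, the walk stays below $Z_k(2\ell)+\sqrt{\Lambda\ell}$ up to position $\Lambda\ell$. These bounds imply \eqref{eq:outside}.

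The unread parts of different lists are independent. So the barrier event has conditional probability at least $p:=(p_0/2)^K$.

\step{3. A barrier stops the competitors.} Let $O_i$ be the event that $\sigma_{i+1}\le n$ and that every strategy played in rounds $\sigma_i+1,\dots,\sigma_{i+1}$ has mean at most $\mu(S)$. Here $S$ is the most played strategy at time $\sigma_i$, whether or not the level is calm. We claim that $O_i$ and the barrier event cannot both hold.

Suppose they do. For $D$ to grow from $\ell$ to $\Lambda\ell$, at least $(2K+1)\ell$ of these rounds must play a strategy $S'\ne S$. Consider the first $(2K+1)\ell$ such rounds. Before each of them, every arm outside $S$ has count below $\Lambda\ell$. In each of them, $S'$ has total index at least that of $S$, because $S\in F_t$.

By \eqref{eq:inside}, the arms in $S$ have indices at least $\mu_k-a/\sqrt\ell$. These are positive for large $n$, since an arm with positive variance has positive mean. Hence $S'$ is not a subset of $S$. If all arms of $S'\setminus S$ had counts at least $2\ell$, they would have no bonus, and \eqref{eq:inside} and \eqref{eq:outside} would give
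\[
w(S')-w(S)\le\mu(S')-\mu(S)-\frac{2Na}{\sqrt\ell}+\frac{Na}{\sqrt\ell}<0 .
\]
So each of the $(2K+1)\ell$ rounds plays an arm whose count is below $2\ell$. There can be at most $2K\ell$ such rounds, which proves the claim.

\step{4. Conclusion.} Let $I_i$ indicate that level $i$ is calm. The event $O_i$ is decided by the history at time $\min\{\sigma_{i+1},n\}$. By Steps 2 and 3, its conditional probability at time $\min\{\sigma_i,n\}$ is at most $(1-p)^{I_i}$. Successive conditioning gives
\[
\E\prod_{i<J}\mathbf 1_{O_i}(1-p)^{-I_i}\le1 .
\]
Combining this with \eqref{eq:calm}, we obtain a constant $\theta>0$ such that
\begin{equation}\label{eq:tail}
\Prob(O_0\cap\dots\cap O_{J-1})\le e^{-J}+(1-p)^{J/2}\le2\Lambda^{-\theta J}.
\end{equation}
This constant does not depend on $c$, $d$ or the oracle.

Now assume \eqref{eq:theta}, so that $c(t)=o(d(t))$ and in particular $c(t)=o(t)$. Fix $\epsilon>0$. For $n=2^j$, take $J=\lfloor\log_\Lambda(\epsilon d(n)/M)\rfloor$, which is positive for large $j$. The bound \eqref{eq:tail} is then $O((c(n)/(\epsilon d(n)))^\theta)$, which is summable in $j$.

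Since $\sigma_i\ge M$ and $M\to\infty$, Lemma~\ref{lem:eventual}(a) shows that almost surely, for all large $j$, the inequality $D(n)\ge\epsilon d(n)$ implies $O_0\cap\dots\cap O_{J-1}$. By the Borel--Cantelli lemma, this happens for only finitely many $j$. As $\epsilon$ is arbitrary, $D(t)=o(d(t))$ almost surely. By Lemma~\ref{lem:eventual}(b), the limiting strategy has mean at least $\lambda_1/\beta$, and it is optimal when $\beta=1$. \qed

\end{document}
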